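# Stationary Policies from the Iterates of Approximate Value Iteration: the Optimal Horizon Exponent under $\ell_p$ Errors Is $1+1/p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy policy of Approximate Value Iteration (AVI) can amplify errors by $H^2$, where $H=1/(1-\gamma)$. Deep Conservative Policy Iteration adds an actor that mixes successive greedy policies, and empirically trades speed for stability. We determine what an actor can achieve when the AVI critic is left unchanged. With a state-wise mixture rate that needs no knowledge of the errors, a deterministic stationary policy loses at most $2H\epsilon+O(\gamma^k)$ at iteration $k$, for errors bounded by $\epsilon$. For errors bounded in a weighted $\ell_p$ norm, with concentrability coefficient $C$, it loses $\tilde O(H^{1+1/p}C^{1/p}\epsilon)$ after $\tilde O(H)$ iterations. We prove that this exponent is optimal, in the worst case, among all stationary policies computed from the iterates without access to the transitions. Stationarity thus costs a factor $H^{1/p}$, up to logarithms. Rates shared by all states keep the exponent 2. For fitted Q-iteration with a Bellman-complete class, the actor lowers the sample complexity bound from quartic to cubic in $H$.

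## 1 Introduction

Approximate Value Iteration (AVI) is the scheme behind fitted Q-iteration and DQN (Mnih et al. 2015). If each Bellman backup has error $\epsilon$, the greedy policy can lose an amount of order $H^2\epsilon$, with $H=1/(1-\gamma)$ (Munos 2007; Scherrer and Lesner 2012). Two kinds of remedy are known. One gives up stationarity and plays the past greedy policies in reverse order (Scherrer and Lesner 2012). The other changes the critic, for instance by regularization (Vieillard et al. 2020).

Deep Conservative Policy Iteration (DCPI; Vieillard, Pietquin, and Geist 2020) suggests a third. Following Kakade and Langford (2002), it equips a value-based method with an actor that mixes the successive greedy policies. Its authors report a dilemma between speed and stability, and ask for better mixture rates that are less sensitive to tuning. They also note that their rates are global rather than component-wise.

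In this paper we ask how much an actor can gain by itself. We keep the AVI critic as it is, so the actor does not enter the backups as it does in DCPI, and we represent the mixture exactly. For worst-case errors in a weighted $\ell_p$ norm, with concentrability at most polylogarithmic in $H$, the amplification is as follows, up to logarithmic factors.

| Policy built from the AVI iterates | Amplification | Source |
|---|---|---|
| Last greedy policy | $H^2$ | known |
| Best mixture with rates shared by all states | $H^2$ | Proposition 1 |
| Best stationary policy computed without the transitions | $H^{1+1/p}$ | Theorems 1 and 2 |
| Greedy policies played in reverse order | $H$ | known |

The third line is the main result. The upper bound comes from a simple state-wise rate and has a short proof. The lower bound covers every way of turning the iterates into a stationary policy, and needs a multi-scale construction.

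Section 2 fixes notations and Section 3 treats shared rates. Section 4 gives the state-wise rate, and Section 5 shows that it is optimal. Proofs are in the Appendix.

## 2 Background and notations

We consider a finite Markov Decision Process (MDP) $\{\mathcal S,\mathcal A,P,r,\gamma\}$ with $|r|\le R$. For a stationary policy $\pi$ and a function $f$ on $\mathcal S\times\mathcal A$, let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. We write $P_\pi$ for the kernel on states induced by $\pi$, and $T_\pi v=r_\pi+\gamma P_\pi v$. The value $v_\pi$ is the fixed point of $T_\pi$. An optimal policy is $\pi_\star$, with value $v_\star$. Given an initial distribution $\mu$, the *loss* of $\pi$ is $\mu(v_\star-v_\pi)$.

A *run* of AVI starts from some $v_0$ and computes, for $k\ge1$,
$$q_k=r+\gamma Pv_{k-1}+\epsilon_k,\qquad v_k=\max_a q_k(\cdot,a). \tag{1}$$
We write $g_k$ for a deterministic policy that is greedy for $q_k$.

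Errors are measured under a distribution $\nu$ on $\mathcal S\times\mathcal A$, by $\|f\|_{p,\nu}=(\sum\nu|f|^p)^{1/p}$. For $p=\infty$ we use the maximum norm. The *concentrability coefficient* is the smallest $C$ such that
$$\Pr(s_t=s,\,a_t=a)\le C\,\nu(s,a)$$
for all $t,s,a$ and all policies, stationary or not, started from $\mu$.

## 3 A conservative actor for AVI

### 3.1 The scheme

Next to the critic (1), we maintain the policy
$$\pi_k(\cdot|s)=(1-\alpha_k(s))\,\pi_{k-1}(\cdot|s)+\alpha_k(s)\,g_k(\cdot|s), \tag{2}$$
with rates $\alpha_k(s)\in[0,1]$. The choice $\alpha_k=1$ gives the usual greedy output. The critic does not depend on the rates, so they cannot slow it down.

### 3.2 Shared rates

Call a rate *shared* if it does not depend on $s$. The constant and adaptive rates of DCPI are all shared. In scheme (2), such rates gain at most a logarithm, even if they are chosen with full knowledge of the MDP.

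**Proposition 1.** *There are absolute constants $c,c',H_0>0$ such that the following holds for $H\ge H_0$ and $0<\epsilon\le R/H^2$. There are a two-action MDP, distributions $\mu,\nu$ with $C\le c'\ln H$, and a run with $v_0=0$ and $\|\epsilon_k\|_\infty\le\epsilon$ for all $k$, such that*
$$\mu(v_\star-v_{\pi_k})\ge c\,\frac{H^2\epsilon}{\ln H}$$
*for uniform $\pi_0$, every sequence of shared rates and every $k$.*

In this example, a good policy must alternate between the two actions. The greedy action alternates over iterations, but it is the same in all states where the choice matters. Averaging over iterations loses the alternation.

## 4 Choosing the mixture rate

We let a state adopt the greedy action only when its value sets a new record. Define
$$B=H(R+2\|v_0\|_\infty),\qquad u_k=v_k-\gamma^kB,\qquad w_k=\max_{0\le j\le k}u_j,$$
where the maximum is taken state by state. The offset $\gamma^kB$ prevents the initialization from setting false records. The *record rate* is
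$$\alpha_k(s)=\mathbb 1\{u_k(s)>w_{k-1}(s)\}. \tag{3}$$

**Algorithm 1: AVI with the record rate**

1. Choose a deterministic policy $\pi$ and set $w\leftarrow v_0-B$.
2. For $k=1,2,\dots$:
   - compute $q_k$, $v_k$ and $g_k$ by one step of AVI;
   - at each state $s$ with $v_k(s)-\gamma^kB>w(s)$, set $w(s)\leftarrow v_k(s)-\gamma^kB$ and $\pi(s)\leftarrow g_k(s)$.

With function approximation, $\pi_k(s)$ is computed on demand from the stored iterates. This takes the same memory as the non-stationary policy.

**Theorem 1.** *Consider any run, and let $E_k=\max_{1\le j\le k}|\epsilon_j|$ pointwise. With the record rate, for every $k\ge1$,*
$$v_{\pi_k}\ge w_k-(I-\gamma P_{\pi_k})^{-1}(E_k)_{\pi_k}, \tag{4}$$
$$w_k\ge v_\star-(I-\gamma P_{\pi_\star})^{-1}(E_k)_{\pi_\star}-2\gamma^kB. \tag{5}$$
*If $\|\epsilon_j\|_{p,\nu}\le\epsilon$ for all $j\le k$, with $p\in[1,\infty]$, then*
$$\mu(v_\star-v_{\pi_k})\le 2HC^{1/p}\|E_k\|_{p,\nu}+2\gamma^kB\le 2H(Ck)^{1/p}\epsilon+2\gamma^kB. \tag{6}$$

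**Bounded errors.** For $p=\infty$ and $v_0=0$, inequalities (4) and (5) give
$$\|v_\star-v_{\pi_k}\|_\infty\le\frac{2\epsilon+2\gamma^kR}{1-\gamma}\qquad\text{for all }k\ge1.$$
The speed is that of exact value iteration, the error term is linear in the horizon, and nothing has been tuned. Moreover, $w_k$ is nondecreasing and $v_{\pi_k}\ge w_k-H\epsilon$. Once a state has set a record, every later policy achieves that record up to $H\epsilon$. In this setting, stability costs no speed.

**Weighted errors.** For finite $p$, the factor $k^{1/p}$ calls for forgetting old iterates. Any iterate can play the role of $v_0$, so the actor can be run on the last $K$ iterations only. Suppose that the iterates are bounded by $RH$, so that $B\le3RH^2$, and that $\epsilon\le R$. With $K=\lceil H\ln(3RH^2/\epsilon)\rceil$, the loss at any iteration $k\ge K$ is
$$O\Big(H^{1+1/p}\big(C\ln(3RH^2/\epsilon)\big)^{1/p}\epsilon\Big). \tag{7}$$
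If all errors lie below a common function of norm $\epsilon$, the first inequality in (6) is already linear in $H$. The proof uses coverage only of the discounted occupancy measures of $\pi_\star$ and $\pi_k$.

**Connection to fitted Q-iteration.** Let the rewards lie in $[0,R]$. Let $\mathcal F$ be a finite class of functions with values in $[0,RH]$ that is closed under the Bellman optimality operator. Fitted Q-iteration starts in $\mathcal F$ and computes each backup by least squares on $N$ independent transitions with $(s,a)\sim\nu$. With probability $1-\delta$, all its errors satisfy
$$\|\epsilon_k\|_{2,\nu}=O\Big(RH\sqrt{\ln(|\mathcal F|/\delta)/N}\Big)$$
(Chen and Jiang 2019, Lemma 16). Inserting this in (6), with $k=\lceil H\ln(12H/\eta)\rceil$, gives the following.

**Corollary 1.** *Under these assumptions, for $\eta\in(0,1)$, the record rate has loss at most $\eta RH$ with probability $1-\delta$, using*
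$$N=O\big(CH^3\eta^{-2}\ln(12H/\eta)\ln(|\mathcal F|/\delta)\big)$$
*transitions.*

The corresponding bound for the greedy output has $H^4$ in place of $H^3$ (Chen and Jiang 2019).

## 5 Optimality among stationary policies

The policy that plays $g_k,g_{k-1},\dots,g_1$ in turn loses at most $2HC^{1/p}\epsilon+2\gamma^kB$ (see Appendix A). The extra factor $H^{1/p}$ in (7) comes from a union bound over iterations, so one could hope to remove it with a better rule. We show that this is impossible.

Call an *actor* any map, possibly randomized, that returns a stationary stochastic policy from the following inputs:

- the discount $\gamma$, the reward $r$, and the distributions $\mu$ and $\nu$;
- $v_0$ and the whole sequence $(q_k)_{k\ge1}$, at all states;
- the whole sequence of errors $(\epsilon_k)_{k\ge1}$.

An actor receives neither $P$ nor samples from it. Scheme (2) is an actor whenever its rates are computed from the iterates. So are greedy or softmax policies of averages or quantiles of the iterates.

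**Theorem 2.** *There are absolute constants $c,c',H_0>0$ such that the following holds for $p\in[1,\infty]$, $H\ge H_0$ and $0<\epsilon\le R/H^2$. For every actor, there are a three-action MDP, distributions $\mu,\nu$ with $C\le c'\ln^6H$, and a run with $v_0=0$, $\|q_k\|_\infty\le R$ and $\|\epsilon_k\|_{p,\nu}\le\epsilon$ for all $k$, on which the output $\pi$ satisfies*
$$\mathbb E\,\mu(v_\star-v_\pi)\ge c\,\frac{H^{1+1/p}\epsilon}{\ln^4H}.$$

The exponent in (7) is therefore optimal for every $p$. For $p=1$, no actor improves on the exponent of the greedy policy. For $p=2$, the best exponent is $3/2$. For $p=\infty$, stationary policies match non-stationary ones.

**Idea of the construction.** Every step costs about one unit until a goal is reached. A state may carry a *spike*, that is, a residue class of iterations at which its value is high. An action that keeps the spike raises it by one unit on average. This offsets the cost, so the iterates nearly satisfy the Bellman recursion.

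To reach a goal, the agent must keep the same spike through $O(\ln H)$ forks. At each fork it is offered a decoy with the same height and period. The non-stationary policy follows the spike that contains the iteration it is currently using. An actor has no such reference, and errs with constant probability.

A decoy must also satisfy the recursion, or it would be a large error. When chosen, it therefore becomes a new spike, twice as rare and about twice as high, which meets decoys of its own. After $\log_2H$ doublings, a spike occupies fewer than one iteration in $H$. It can then be sustained by errors alone, at an $\ell_p$ cost of about $H^{-1/p}$.

## 6 Related work and discussion

Scherrer and Lesner (2012) showed that $H^2$ is tight for the greedy policy, and obtained $H$ from the same iterates with non-stationary policies. Our results show which part of this gap is due to stationarity. The factor $H^{1/p}$ is unavoidable, and the rest comes from using the last greedy policy. For fitted Q-iteration, a recent preprint (arXiv:2612.22753) proves a quartic sample complexity lower bound, both for the last greedy policy and for the greedy policy of the averaged iterates. Corollary 1 goes below that barrier by changing only the output.

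The closest precedent for the record rate is the monotonicity technique of Sidford et al. (2018). They lower their estimates by a known error bound, keep the old action unless the value increases, and feed the running maximum back to the critic. Our proof of (4) uses the same sub-solution argument. It needs neither the error level nor the feedback, and it bounds the errors pointwise. State-wise maxima over several value functions also underlie policy switching (Chang, Givan, and Chong 2004) and generalized policy improvement (Barreto et al. 2017). State-dependent mixture rates, based on advantages, appear in Pirotta et al. (2013). We know of no earlier lower bound that covers all stationary policies computed from AVI iterates.

Other critics can do better. Kullback–Leibler regularization gives a linear dependence on $H$ with an $O(1/k)$ transient (Vieillard et al. 2020). Minimax Bellman error minimization also gives a linear dependence (Xie and Jiang 2020). Neither method runs (1). Likewise, weighting the greedy policies by their occupancy measures turns the non-stationary policy into a stationary one with the same loss (Puterman 1994), but these weights depend on $P$.

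Our lower bounds concern worst-case errors and large $H$. In particular, they do not show that Corollary 1 is statistically tight. We also do not bound the loss of the coupled DCPI scheme, nor the effect of distilling the actor into a single network.

## 7 Conclusion

A conservative actor provably improves AVI without slowing it, provided that its rate depends on the state. Updating each state at its record values gives the horizon exponent $1+1/p$ under $\ell_p$ errors and concentrability. No stationary policy computed from the iterates, without the transitions, has a smaller worst-case exponent. It remains open whether some rate achieves the same guarantee when the critic evaluates the actor, as in DCPI.

## References

Barreto, A.; Dabney, W.; Munos, R.; Hunt, J.; Schaul, T.; van Hasselt, H.; and Silver, D. 2017. Successor features for transfer in reinforcement learning. *NeurIPS*.

Chang, H. S.; Givan, R.; and Chong, E. K. P. 2004. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems* 14.

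Chen, J., and Jiang, N. 2019. Information-theoretic considerations in batch reinforcement learning. *ICML*.

*Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.* 2026. arXiv:2612.22753.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Mnih, V., et al. 2015. Human-level control through deep reinforcement learning. *Nature* 518.

Munos, R. 2007. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* 46.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.

Pirotta, M.; Restelli, M.; Pecorino, A.; and Calandriello, D. 2013. Safe policy iteration. *ICML*.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Scherrer, B., and Lesner, B. 2012. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.

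Sidford, A.; Wang, M.; Wu, X.; and Ye, Y. 2018. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.

Vieillard, N.; Kozuno, T.; Scherrer, B.; Pietquin, O.; Munos, R.; and Geist, M. 2020. Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*.

Vieillard, N.; Pietquin, O.; and Geist, M. 2020. Deep conservative policy iteration. *AAAI*. arXiv:1906.09784.

Xie, T., and Jiang, N. 2020. $Q^\star$ approximation schemes for batch reinforcement learning: a theoretical comparison. *UAI*.

## Appendix A: Proof of Theorem 1

**Inequality (4).** Fix $k$ and $s$. Let $j\le k$ be the first index with $u_j(s)=w_k(s)$.

If $j\ge1$, then $\pi_k$ plays $a=g_j(s)$ at $s$. By (1), and since $u_{j-1}\le w_k$,
$$\begin{aligned}
w_k(s)&=q_j(s,a)-\gamma^jB\\
&=r(s,a)+\gamma(Pu_{j-1})(s,a)+\epsilon_j(s,a)\\
&\le (T_{\pi_k}w_k)(s)+E_k(s,a).
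\end{aligned}$$

If $j=0$, we use $w_k\ge u_0$ and $(1-\gamma)B=R+2\|v_0\|_\infty$ to get
$$(T_{\pi_k}w_k)(s)\ge-R-\gamma\|v_0\|_\infty-\gamma B\ge\|v_0\|_\infty-B\ge w_k(s).$$

In both cases, $(I-\gamma P_{\pi_k})w_k\le r_{\pi_k}+(E_k)_{\pi_k}$ at $s$. Multiplying by the nonnegative matrix $(I-\gamma P_{\pi_k})^{-1}$ gives (4).

**Inequality (5).** We have $v_j\ge(q_j)_{\pi_\star}$, so $v_\star-v_j\le\gamma P_{\pi_\star}(v_\star-v_{j-1})+|\epsilon_j|_{\pi_\star}$. Since $\|v_\star-v_0\|_\infty\le B$, induction gives
$$v_\star-v_k\le\sum_{t=0}^{k-1}(\gamma P_{\pi_\star})^t|\epsilon_{k-t}|_{\pi_\star}+\gamma^kB. \tag{8}$$
Together with $w_k\ge v_k-\gamma^kB$, this proves (5).

**Inequality (6).** Let $d_\pi$ be the normalized discounted state-action occupancy measure of $\pi$ from $\mu$. Then $d_\pi\le C\nu$. By Jensen's inequality,
$$\mu(I-\gamma P_\pi)^{-1}(E_k)_\pi=H\,\mathbb E_{d_\pi}[E_k]\le HC^{1/p}\|E_k\|_{p,\nu}.$$
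We apply this to $\pi_k$ in (4) and to $\pi_\star$ in (5). Finally, $E_k^p\le\sum_{j\le k}|\epsilon_j|^p$ gives $\|E_k\|_{p,\nu}\le k^{1/p}\epsilon$ for finite $p$. The case $p=\infty$ is immediate. ∎

**The non-stationary policy.** We recall the argument of Scherrer and Lesner (2012), in weighted form. Consider the policy that plays $g_k,\dots,g_1$ and then acts arbitrarily. Unrolling $v_j=T_{g_j}v_{j-1}+(\epsilon_j)_{g_j}$ shows that its value from $\mu$ is at least
$$\mu v_k-\sum_{t<k}\gamma^t\,\mathbb E|\epsilon_{k-t}(s_t,a_t)|-\gamma^kB.$$
Each expectation is at most $C^{1/p}\epsilon$. The same holds for $\mu P_{\pi_\star}^t|\epsilon_{k-t}|_{\pi_\star}$ in (8). The loss is thus at most $2HC^{1/p}\epsilon+2\gamma^kB$.

## Appendix B: Proof of Proposition 1

Both lower bounds use the next two facts.

**Normalization.** Take a run with $|r|\le1$ and $0\le v_0\le V$, and let $\kappa>0$. Replace the reward by
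$$r'(s,a)=\kappa\big(r(s,a)+\gamma(Pv_0)(s,a)-v_0(s)\big).$$
This is potential-based shaping (Ng, Harada, and Russell 1999). Then $q'_k(s,a)=\kappa(q_k(s,a)-v_0(s))$ is a run started from zero, with errors $\kappa\epsilon_k$ and the same greedy policies. Policy values become $\kappa(v_\pi-v_0)$, so losses are multiplied by $\kappa$. Also, $|r'|\le\kappa(1+V)$.

**Missing the goals.** Suppose that the reward is $0$ in goal states and $-\gamma$ elsewhere. If the probability of being in a goal at time $t$ is at most $t/H^2$ for all $t$, the expected return is at most
$$-\gamma\sum_{t\ge0}\gamma^t(1-t/H^2)\le-\gamma H+1=2-H. \tag{9}$$

**The MDP.** Let $m=\lceil2\log_2H\rceil+3$. The states are pairs $(b,i)\in\{0,1\}\times\{1,\dots,m\}$, and the actions are $0$ and $1$.

- If $i<m$, the reward is $-\gamma$. Action $a$ leads to $(1-a,i+1)$ if $a=b$, and to $(1-a,1)$ otherwise.
- States with $i=m$ are goals. Both actions lead to $(1-b,m)$, with reward $0$.

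The initial state is $(0,1)$ and $\nu$ is uniform, so $C\le4m$.

**The run.** All congruences here are modulo 2. Let $v_0(b,i)=i\,\mathbb 1\{b=0\}$. Set $\epsilon_k((b,i),a)=(1-\gamma)i$ if $a=b\equiv k$, and $0$ otherwise. We show by induction that $v_k(b,i)=i\,\mathbb 1\{k\equiv b\}$.

For $i<m$, the action $a\not\equiv k$ has $q_k=-\gamma$. The action $a\equiv k$ has
$$q_k=\begin{cases}-\gamma+\gamma(i+1)+(1-\gamma)i=i&\text{if }a=b,\\ -\gamma+\gamma=0&\text{otherwise.}\end{cases}$$
For $i=m$, the maximum over actions is $\gamma m+(1-\gamma)m=m$ if $k\equiv b$, and $0$ otherwise. This proves the claim. The errors are at most $m/H$.

**The loss.** Outside the goals, the unique greedy action at iteration $k$ is $k\bmod2$. With shared rates, $\pi_k$ therefore uses the same action distribution in all non-goal states.

Reaching a goal requires $m-1$ consecutive alternating actions. There are two such words, and each has probability at most $4^{-\lfloor(m-1)/2\rfloor}\le2^{2-m}$. A goal is thus reached by time $t$ with probability at most $t\,2^{3-m}\le t/H^2$.

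Since $v_\star\ge-m$, inequality (9) gives a loss of at least $H-2-m$, which exceeds $H/2$ for large $H$. We normalize with $\kappa=H\epsilon/m$. The errors are then at most $\epsilon$, the rewards are at most $2H\epsilon\le R$ in absolute value, and the loss is at least $H^2\epsilon/(2m)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 A small MDP

Set
$$L=\lceil\log_2H\rceil,\qquad J=8L,\qquad D=2J(L+1)+1,$$
$$m_\ell=2^\ell D,\qquad n=m_{L+1},\qquad h_{\ell,i}=4m_\ell(J\ell+i).$$
Then $D=O(\ln^2H)$ and $H\le n\le4DH$. Every height used below satisfies $h_{\ell,i}\le4m_\ell J(L+1)\le2Dm_\ell$.

For $1\le\ell\le L+1$, let $X_\ell\subseteq\mathbb Z_{m_\ell}$ be the set of the $2D$ multiples of $2^{\ell-1}$. Let $X'_\ell\subset X_\ell$ be the subgroup of the $D$ multiples of $2^\ell$. For $x\in\mathbb Z_{m_\ell}$, let $\mathbb 1_{\ell,x}$ be the indicator, on $\mathbb Z_n$, of the class $x$ modulo $m_\ell$.

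The small MDP has state set $Y$. Each $y\in Y$ has a *profile* $\phi_y:\mathbb Z_n\to\mathbb R_{\ge0}$. There are three kinds of states.

- The *empty* state $\varnothing$ has profile $0$.
- The states $W(\ell,i,x)$, with $x\in X_\ell$, have profile $h_{\ell,i}\mathbb 1_{\ell,x}$. Such a state is *waiting* if $1\le\ell\le L$ and $0\le i<J$. It is a *goal* if $1\le\ell\le L$ and $i=J$. It is a *trap* if $\ell=L+1$ and $i=0$. No other indices occur.
- The *forks* $F(\ell,i,x,x',b)$ have profile $(h_{\ell,i}-1)(\mathbb 1_{\ell,x}+\mathbb 1_{\ell,x'})$. Here $1\le\ell\le L$, $1\le i\le J$, $x\in X_\ell$, $x'\in X'_\ell\setminus\{x\}$ and $b\in\{1,2\}$.

Thus $|Y|=O(LJD^2)=O(\ln^6H)$.

The actions are $0,1,2$. Goals are absorbing, with reward $0$. All other rewards are $-\gamma$. The remaining transitions are as follows.

1. *Restart.* This is action $0$ in any non-goal state, and any action in $\varnothing$. With probability $1/(4J)$ it leads to $W(1,0,x)$, with $x$ uniform in $X_1=\mathbb Z_{m_1}$. Otherwise it leads to $\varnothing$.
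2. *Wait.* This is action $1$ or $2$ in a waiting state $W(\ell,i,x)$. With probability $\lambda_\ell=1/(4m_\ell-1)$ it leads to $F(\ell,i+1,x,x',b)$, with $x'$ and $b$ uniform and independent. Otherwise the state is unchanged.
3. *Keep.* This is action $b$ in $F(\ell,i,x,x',b)$. It leads to $W(\ell,i,x)$.
4. *Switch.* This is action $3-b$ in the same fork. With probability $(J\ell+i)/(J\ell+J)$ it leads to $W(\ell+1,0,x'')$, where $x''$ is uniform among the two classes modulo $m_{\ell+1}$ contained in $x'$. Both belong to $X_{\ell+1}$. Otherwise it leads to $\varnothing$.
5. In a trap, actions $1$ and $2$ leave the state unchanged.

### C.2 The profiles solve perturbed Bellman equations

Let $y'$ be the random successor of $(y,a)$. We define functions $e_{y,a}$ on $\mathbb Z_n$ such that
$$Q_{y,a}:=r(y,a)+\gamma\,\mathbb E[\phi_{y'}]+e_{y,a}\quad\text{satisfies}\quad\max_aQ_{y,a}=\phi_y. \tag{10}$$

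**Restart.** Here $\mathbb E[\phi_{y'}]=h_{1,0}/(4Jm_1)=1$ everywhere. With $e=0$ we get $Q=0$.

**Wait.** On the class $x$,
$$\mathbb E[\phi_{y'}]=h_{\ell,i}+\lambda_\ell(h_{\ell,i+1}-1-h_{\ell,i})=h_{\ell,i}+1.$$
Elsewhere, $0\le\mathbb E[\phi_{y'}]\le\lambda_\ell h_{\ell,i+1}/(D-1)\le1$. With $e=(1-\gamma)\phi_y$, we get $Q=h_{\ell,i}$ on $x$ and $Q\in[-\gamma,0]$ elsewhere.

**Keep and switch.** Write $x_b=x$ and $x_{3-b}=x'$. For both $a\in\{1,2\}$ we have $\mathbb E[\phi_{y'}]=h_{\ell,i}\mathbb 1_{\ell,x_a}$. For keep this is immediate. For switch it follows from
$$\frac{J\ell+i}{J\ell+J}\cdot\frac{h_{\ell+1,0}}{2}=h_{\ell,i}.$$
We take $e=(1-\gamma)(h_{\ell,i}-1)\mathbb 1_{\ell,x_a}$. Then
$$Q_{y,a}=h_{\ell,i}-1\ \text{ on }x_a,\qquad Q_{y,a}=-\gamma\ \text{ elsewhere}. \tag{11}$$

**Goal.** With $e=(1-\gamma)\phi_y$, we get $Q=\phi_y$.

**Trap, actions 1 and 2.** With $e=(1-\gamma)\phi_y+\gamma\mathbb 1_{L+1,x}$, we get $Q=\phi_y$ on $x$ and $Q=-\gamma$ elsewhere.

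Every non-goal state has a restart action, with $Q=0$. Hence (10) holds in all cases.

Each nonzero $e_{y,a}$ is supported on one class modulo some $m_\ell$, and is at most $3Dm_\ell/H$. For traps this uses $\gamma\le n/H$. Its $\ell_p$ norm under the uniform distribution on $\mathbb Z_n$ is therefore at most
$$\frac{3D\,m_\ell^{1-1/p}}{H}\le\frac{3D\,n^{1-1/p}}{H}\le12D^2H^{-1/p}. \tag{12}$$

### C.3 Adding a clock

The full MDP has states $(z,y)\in\mathbb Z_n\times Y$. The component $y$ evolves as above, and $z$ decreases by one at every step. Define
$$v_k(z,y)=\phi_y(k-z),\qquad q_k((z,y),a)=Q_{y,a}(k-z),\qquad \epsilon_k((z,y),a)=e_{y,a}(k-z).$$
Since $v_{k-1}(z-1,y')=\phi_{y'}(k-z)$, equation (10) says that this is a run of AVI.

Under $\mu$, let $z$ be uniform and $y=\varnothing$. Let $\nu$ be uniform on state-action pairs. Whatever the policy, $z$ is uniform at every time, so each pair has probability at most $1/n$. Hence $C\le3|Y|=O(\ln^6H)$. By (12), $\|\epsilon_k\|_{p,\nu}\le12D^2H^{-1/p}$ for every $k$.

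Consider the policy that always waits and keeps. It leaves $\varnothing$ after $4J$ steps on average, and then needs $4m_1$ steps on average for each of the $J$ forks. Therefore
$$\mu v_\star\ge-4J(1+m_1)\ge-12JD. \tag{13}$$

### C.4 What an actor can see

The *view* of a fork state $(z,F(\ell,i,x,x',b))$ is
$$(\ell,\ i,\ c_1,\ c_2),\qquad c_a=z+x_a\bmod m_\ell .$$
By (11) and the definition of $e$, the values of $q_k$, $\epsilon_k$ and $v_0$ at a fork state depend only on its view. This remains true after the normalization of Appendix B, including for the reward, because $r'=\kappa(q_1-\epsilon_1-v_0)$.

Rename the fork states by a random permutation $\sigma$. It is uniform within each class of states sharing a view, and independent across classes. The renaming changes $P$, but none of the inputs of the actor. The output $\pi$ is thus independent of $\sigma$, and we condition on it.

In the original names, this policy plays $\pi(\cdot|\sigma(\xi))$ at a fork state $\xi$. Its average over $\sigma$, written $\bar\pi(\cdot|\xi)$, depends only on the view of $\xi$.

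Fix an *entry state* $s=(z,W(\ell,0,x))$ with $\ell\le L$. Let $\xi_1,\dots,\xi_J$ be the random fork states visited from $s$ when one always waits and keeps. Let $b_i$ be the keep action at $\xi_i$, and define
$$\theta_\sigma(s)=\mathbb E\prod_{i=1}^J\pi(b_i|\sigma(\xi_i)).$$
Actions $1$ and $2$ have the same effect in waiting states. So $\theta_\sigma(s)$ is an upper bound on the probability that the actor's policy goes from $s$ to a goal with no restart and no switch.

**Lemma 1.** *For every entry state, $\mathbb E_\sigma\theta_\sigma(s)\le(2/3)^J$.*

*Proof.* The states $\xi_i$ have distinct views, because the view includes $i$. By independence across classes,
$$\mathbb E_\sigma\theta_\sigma(s)=\mathbb E\prod_{i=1}^J\bar\pi(b_i|\xi_i).$$
It suffices to show that each factor has conditional expectation at most $2/3$, given the previous forks.

Write $m=m_\ell$ and $\lambda=\lambda_\ell$. Let $z_i$ and $x'$ be the clock and the decoy class at $\xi_i$. Set $c=z_i+x$ and $d=x'-x$ in $\mathbb Z_m$. Given the previous forks, $c$, $d$ and $b_i$ are independent. In the view of $\xi_i$, the keep action carries $c$ and the switch action carries $c+d$.

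The waiting time is geometric with parameter $\lambda$. Since $(1-\lambda)^m\le1/(1+m\lambda)$, each value of $c$ has conditional probability at most
$$\frac{\lambda}{1-(1-\lambda)^m}\le\frac{1+m\lambda}{m}\le\frac{4}{3m}. \tag{14}$$

The law of $d$ is symmetric. Indeed $2x\in X'_\ell$, so $x'\mapsto2x-x'$ permutes $X'_\ell\setminus\{x\}$, and it changes $d$ into $-d$.

Suppose first that $c$ is exactly uniform. Then $(c,c+d)$ and $(c+d,c)$ have the same law. The view is therefore independent of $b_i$, and $\mathbb E\,\bar\pi(b_i|\xi_i)\le1/2$. By (14), the true conditional expectation is at most $4/3$ times this one. ∎

### C.5 The loss

There are $2DLn\le8D^2LH$ entry states, which is at most $H^2$ for large $H$. Also $(2/3)^J\le2^{-4L}\le H^{-4}$. By Lemma 1,
$$\mathbb E_\sigma\max_s\theta_\sigma(s)\le H^{-2}.$$

A trajectory that reaches a goal must, after some visit to an entry state, get there with no restart and no switch. By the Markov property and a union bound over the time of that visit, a goal is reached by time $t$ with probability at most $t\max_s\theta_\sigma(s)$. Averaged over $\sigma$, this is at most $t/H^2$.

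By (9) and (13), the loss averaged over $\sigma$ and over the randomness of the actor is at least
$$H-2-12JD\ge H/2$$
for large $H$. The same bound then holds for some fixed renaming.

As noted in C.4, this argument applies equally to the normalized instance, whose losses are multiplied by $\kappa$. Take $\kappa=\epsilon H^{1/p}/(12D^2)$. The run then starts from zero, and its errors have norm at most $\epsilon$. All profiles are at most $2Dn\le8D^2H$, so rewards and iterates are bounded in absolute value by
$$\kappa(1+8D^2H)\le H^2\epsilon\le R.$$
The expected loss is at least
$$\frac{\kappa H}{2}=\frac{H^{1+1/p}\epsilon}{24D^2}.$$
Since $D=O(\ln^2H)$, this proves the theorem. ∎
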